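# Why Self-Rewarding Collapses: Global Forgetting Theorems for Iterative Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-rewarding language models train on their own judgments. Existing guarantees say that this sharpens the initial model, yet long runs often end with the same answer to every prompt. We prove global collapse theorems for smooth networks with a trainable affine first layer and any positive weight decay. They cover likelihood, agreement and majority-vote rewards. For Gaussian prompts and every initial model, the mutual information between prompt and response, averaged over $T$ rounds of $n$ prompts, is $\widetilde{\mathcal O}(1/T+d/\sqrt n)$. For high-dimensional weakly dependent prompts, including Markov token sequences, a network of fixed width forgets almost every task that depends on a fixed number of linear features. Its accuracy falls to at most that of a guess which ignores the prompt, however accurate it was initially. With a frozen judge, the same update can retain the task.

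## 1. Introduction

Self-Rewarding Language Models (SRLMs) replace human feedback with the model's own assessment of its responses (Yuan et al., 2024). The updated model becomes the next judge, so the loop can run indefinitely. Where it leads is therefore a basic question.

Fu et al. (2026) ask why this loop is stable and does not collapse. They bound the probability that the final model is unsure of its own most likely response, and they leave deep architectures open. A model that always gives one response meets their criterion perfectly. Experiments show that this matters. Accuracy under intrinsic rewards rises and then falls (He et al., 2026), and prolonged self-training produces one template answer for all prompts (Shafayat et al., 2025).

Constant policies plainly maximize such rewards. This does not explain why training reaches them. The objective is nonconvex, and a confident, accurate model might lie near a good local optimum. We show that under broad conditions there is no such optimum, and that training leaves accurate models quickly. Our contributions are the following.

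- **Instability of Informative Models.** For Gaussian prompts, every equilibrium that depends on the prompt is a strict saddle, whatever the architecture above the first layer (Proposition 4.1).
- **Finite-Sample Collapse.** The sampled update spends only a vanishing fraction of rounds at informative models once $T\gg\log^4 n$ and $n$ is large. This holds from every initialization, without injected noise or realizability (Theorems 5.1 and 5.2).
- **Forgetting Beyond Gaussian Prompts.** For weakly dependent prompts in high dimension, almost every task is forgotten (Theorem 6.3). Under a spectral condition, this also holds at every equilibrium of an arbitrary smooth self-judge (Theorem 6.4).
- **The Role of the Moving Judge.** In a linear softmax example, freezing the judge preserves accuracy while updating it gives chance accuracy, with identical hyperparameters (Proposition 7.1).

## 2. Related Work

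**Self-Rewarding Language Models.** Huang et al. (2025) formalize self-improvement as sharpening, and Fu et al. (2026) study its iteration when each sharpened policy is representable. He et al. (2026) extend the sharpening view to other intrinsic rewards. Exact sharpening preserves the most likely answer at each prompt, so it cannot turn a correct model into a constant one.

The closest work is Ding (2026), who attributes collapse to the instability of a shared bias. That analysis linearizes a model with one logit per problem and finds growth only while problems are undecided. Our unstable direction is also a bias. We show that, for Gaussian prompts, it is unstable at every informative equilibrium, however confident, and we control the full stochastic dynamics. Ye et al. (2026) also link majority-vote collapse to parameter sharing.

**Theoretical Guarantees for Self-Training.** Positive results use cluster or expansion structure (Wei et al., 2021; Frei et al., 2022). Chen et al. (2020) prove that a binary linear classifier with a good initialization discards Gaussian spurious features. Hoang et al. (2024) analyze collapse of a Gaussian-mixture classifier with perturbed pseudo-labels. Wu et al. (2026) prove signal forgetting in linear regression with fewer samples than dimensions.

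To our knowledge, no earlier result proves collapse for general smooth networks from arbitrary initialization.

## 3. Preliminaries

**Notations and Setup.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. A prompt is a centered vector $x\sim\mu$ in $\mathbb R^d$ with covariance $\Sigma$ and $\|\langle u,x\rangle\|_{L^4}\le\sigma|u|$ for all $u$. The response set $\mathcal Y$ is finite, for example all token sequences of a given length. The policy is

$$\pi_\theta(y\mid x)=q(y\mid b+Wx,\vartheta),\qquad\theta=(b,W,\vartheta).$$

Here $b\in\mathbb R^k$, and $W$ lies in a linear subspace $\mathcal W\subseteq\mathbb R^{k\times d}$. The subspace allows weight sharing: $W$ can apply one embedding matrix at every position, with $b$ holding the position embeddings. The *head* $q$ is the rest of the network, with parameters $\vartheta$. We write $\omega=(z,\vartheta)$ for its argument.

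**Assumption 3.1 (Smooth head).** Each $\log q(y\mid\cdot)$ is $C^3$, with derivatives of orders one to three bounded by $M$.

Linear softmax models satisfy this. So does any smooth network, including a Transformer, that smoothly normalizes $z$ and smoothly clips its upper weights.

**Self-Reward Mechanism and Model Update.** Round $t$ draws $n\ge3$ fresh prompts. For each prompt it samples independent responses $\mathbf y=(y_1,\dots,y_m)$ from the current policy, assigns advantages $A_j(\mathbf y,\omega)$, and forms

$$\widehat G=-\sum_{j=1}^m A_j\,\nabla_\theta\log\pi_\theta(y_j\mid x).$$

With weight decay $\lambda>0$ and $\lambda'\ge0$, the update is

$$\theta_{t+1}=\theta_t-\eta\Big(\frac1n\sum_{i=1}^n\widehat G_i+(0,\lambda W_t,\lambda'\vartheta_t)\Big).\tag{1}$$

As is customary, the bias is not decayed.

**Assumption 3.2 (Intrinsic reward).** Each $A_j(\mathbf y,\cdot)$ is $M$-Lipschitz, and $\mathbb E_{\mathbf y}A_j^2\le M$. There is a $C^3$ function $\ell$ with values in $[0,M]$ and derivatives of orders one to three bounded by $M$ such that

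$$-\mathbb E_{\mathbf y}\sum_jA_j\nabla\log q(y_j\mid\omega)=\nabla\ell(\omega).$$

**Proposition 3.3.** Under Assumption 3.1, and after enlarging $M$, Assumption 3.2 holds for:

1. a gradient step on the squared DPO loss of Fu et al. (2026), with reward $r_t=\log\pi_t$;
2. the reward for agreement between the final answers of two responses;
3. the majority-vote reward with ties unrewarded, with or without group centering and standardization (GRPO).

Thus (1) is stochastic gradient descent on

$$F(\theta)=\mathbb E\,\ell(b+Wx,\vartheta)+\tfrac\lambda2|W|^2+\tfrac{\lambda'}2|\vartheta|^2.$$

Throughout, both assumptions hold and $0<\eta\le1/(2L)$, where $L=M(1+\sigma)^3+\lambda+\lambda'$. Unless stated otherwise, constants $C,c$ depend only on $M,m,k,|\mathcal Y|,\sigma,\lambda,\lambda',\eta$. They never depend on $d,n,T$ or $\theta_0$.

## 4. Fundamental Instability of Informative Models

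Write $H=\mathbb E\nabla_z^2\ell$ for the bias block of $\nabla^2F$. For Gaussian prompts, integration by parts gives

$$\langle\nabla_WF,W\rangle=\operatorname{tr}(HW\Sigma W^\top)+\lambda|W|^2.\tag{2}$$

Since $\operatorname{tr}(W\Sigma W^\top)\le\sigma^2|W|^2$, we obtain the following.

**Proposition 4.1 (Informative Equilibria Are Saddles).** Let $\mu$ be Gaussian. If $\nabla F(\theta)=0$ and $W\ne0$, then $\nabla^2F(\theta)$ has an eigenvalue at most $-\lambda/\sigma^2$.

**Remark 4.2.** Solving each round exactly does not restore stability. Let $\Psi(\theta,\theta')$ be the population DPO loss with reference and judge $\theta'$, divided by $4\beta$, plus the weight penalty on $\theta$. Here $\beta$ is the DPO parameter. Then $\nabla_1\Psi(\theta,\theta)=\nabla F(\theta)$.

At a fixed point of $\theta'\mapsto\arg\min_\theta\Psi(\theta,\theta')$ with a nondegenerate minimizer, implicit differentiation gives the Jacobian $I-(\nabla_1^2\Psi)^{-1}\nabla^2F$. If $W\ne0$, it has an eigenvalue larger than one.

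For other prompt distributions, we measure how badly integration by parts fails. Put $G_\theta(x)=\nabla_\theta\ell(b+Wx,\vartheta)$ and $R=(1+M\sigma)/\lambda$. Let $\partial_u$ denote differentiation in $x$ along $u$.

**Definition 4.3 (Stein defect).**

$$\varepsilon(u)=\min_{0\le s\le\sigma^2}\ \sup_{\theta:\,|W|\le R}\Big|\mathbb E\big[\langle u,x\rangle G_\theta(x)-s\,\partial_uG_\theta(x)\big]\Big|.$$

The defect is zero if $\langle u,x\rangle$ is Gaussian and independent of the component of $x$ orthogonal to $u$.

## 5. Finite-Sample Analysis of Iterative Self-Rewarding

Let $I(\theta)$ be the mutual information between $x\sim\mu$ and $y\sim\pi_\theta(\cdot\mid x)$. Define

$$\mathcal E=(\log n)^4\Big(\frac{F(\theta_0)}T+\frac d{\sqrt n}\Big).$$

**Theorem 5.1 (Collapse from Every Initial Model).** Let $\mu$ be Gaussian. For every $\theta_0$ and $T\ge1$,

$$\frac1T\sum_{t<T}\mathbb E\,I(\theta_t)\le C\,\mathcal E.$$

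**Theorem 5.2 (Nearly Gaussian Directions Are Erased).** Let $\mu$ be any prompt distribution as in Section 3, and let $\mathcal W=\mathbb R^{k\times d}$. For every $\theta_0$, $T\ge1$ and $\epsilon\ge0$,

$$\frac1T\sum_{t<T}\mathbb E\Big[1\wedge\sup_{|u|\le1,\ \varepsilon(u)\le\epsilon}|W_tu|^2\Big]\le C(\mathcal E+\epsilon^2).$$

**Remark 5.3 (Why Self-Rewarding Helps and Hurts).** Erasure depends on the distribution of a feature, not on its usefulness. For a mixture of isotropic Gaussians with a common variance, Theorem 5.2 removes every direction orthogonal to the cluster means. If the task is to identify the cluster, this is denoising, as in Chen et al. (2020). If the task depends on the removed directions, that information is lost.

The initial model enters only through $F(\theta_0)$, which is at most $M$ plus its weight penalty. Some dependence on $\log n$ is necessary, because a run started at an equilibrium satisfies $\mathbb E|\theta_t-\theta_0|\le C(3/2)^t\sqrt{d/n}$.

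**Remark 5.4 (Proof Sketch).**

*Step 1.* If the gradient is small and the model uses a nearly Gaussian direction, the objective has negative curvature along the bias.

*Step 2.* Shifting the prompts along that direction acts like shifting the bias. We tilt one batch by an amount of order $n^{-1/2}$, which barely changes the law of the run.

*Step 3.* The tilted and untilted runs separate exponentially, so one of them moves within $O(\log n)$ rounds. Their laws are close, so the real run moves with constant probability. The descent inequality limits how often this can happen.

## 6. Forgetting Beyond Gaussian Prompts

We now let $d\to\infty$, with $\mathcal W=\mathbb R^{k\times d}$. The head, the reward, $\lambda,\lambda'$ and $\eta$ stay fixed. Let $\mathsf K_j$ be the $j$-th cumulant tensor of $x$.

**Assumption 6.1 (Weak dependence).** There are constants $K,K_3,K_4,\dots$, independent of $d$, such that $\operatorname{tr}\Sigma\ge d/K$ and, for every unit vector $u$,

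$$\mathbb Ee^{|\langle u,x\rangle|/K}\le2,\qquad|\mathsf K_j(u,\cdot,\dots,\cdot)|\le K_j\quad(j\ge3).$$

**Proposition 6.2.** The two displayed conditions hold for:

1. centered distributions with a bounded Poincaré constant, including strongly log-concave laws and Lipschitz images of Gaussians;
2. concatenated, centered one-hot encodings of a fixed stationary, irreducible, aperiodic Markov chain on a finite vocabulary.

A *task* scores response $y$ by $U(y,Vx)\in[0,1]$, where $V\in\mathbb R^{p\times d}$. The integer $p$ and the function $U$ are fixed, and each $U(y,\cdot)$ is continuous almost everywhere. To express "almost every task", we give $V$ independent $N(0,1/d)$ entries. The gain from reading the prompt is

$$\operatorname{Gain}_V(\theta)=\Big(\mathbb E_x\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}U(y,Vx)-\max_y\mathbb E_xU(y,Vx)\Big)_+.$$

**Theorem 6.3 (Almost Every Task Is Forgotten).** Suppose Assumption 6.1 holds. Let the initial model $\theta_0$ depend arbitrarily on $V$, subject to $\sup_d\mathbb EF(\theta_0)<\infty$. If $n\ge d^3$ and $T/(\log n)^4\to\infty$, then

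$$\frac1T\sum_{t<T}\mathbb E\operatorname{Gain}_V(\theta_t)\longrightarrow0.$$

The initial model may have been trained on this very task. With $n=d^3$, polylogarithmically many rounds erase its advantage.

A general LLM-as-a-judge reward need not satisfy Assumption 3.2. However, if the judge reads the prompt through the policy's own first layer, the expected update of $W$ still has the form

$$-\eta\big(\mathbb E[\psi(Wx)x^\top]+\lambda W\big)$$

for some $\psi:\mathbb R^k\to\mathbb R^k$. Call $\theta$ an *$\epsilon$-equilibrium* if $|\mathbb E[\psi(Wx)x^\top]+\lambda W|\le\epsilon$ for some $C^2$ function $\psi$ that is bounded by $M$ together with its first two derivatives. The function $\psi$ may depend on $\theta$ and $V$.

**Theorem 6.4 (Arbitrary Self-Judges).** Suppose Assumption 6.1 holds and the empirical spectral distribution of $\Sigma$ converges weakly to a law without atoms. If $\theta(V)$ is an $\epsilon_d$-equilibrium and $\epsilon_d\to0$, then $\mathbb E\operatorname{Gain}_V(\theta(V))\to0$.

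**Remark 6.5.** In this setting, no redesign of a smooth self-judge yields an equilibrium that retains a generic task. A frozen judge escapes the theorem because it reads the prompt through its own weights $W_0$.

## 7. Application to Parametric Models: The Linear Softmax Case

Two examples separate the effect of the moving judge from that of weight decay. Let $S(z)=1/(1+e^{-z})$ and $\pi_\theta(\pm1\mid x)=S(\pm(b+\langle w,x\rangle))$. The correct response is $\operatorname{sign}\langle v,x\rangle$ for a unit vector $v$. We use the DPO update.

**Proposition 7.1 (Frozen and Moving Judges).** Let $x\sim N(0,I_d)$, $\theta_0=(0,\lambda^{-1/3}v)$, $n=d^3$ and $T=d$. Fix $\eta$ sufficiently small in terms of $\lambda$, and let $d\to\infty$.

1. With reward $\log\pi_0$, the expected error is at most $3\lambda^{1/3}+o(1)$ in every round $t\le T$.
2. With reward $\log\pi_t$, the expected error averaged over rounds tends to $1/2$.

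**Proposition 7.2 (Rise and Fall Without Weight Decay).** Let $x\sim N(0,sI)$ with $0<s<1$. Run gradient flow on $F$ with $\lambda=0$, from $w_0$ a positive multiple of $v$. For every $b_0>0$, accuracy tends to $1/2$. For each $\epsilon>0$, if $b_0$ is small enough, accuracy first exceeds $1-\epsilon$.

**Remark 7.3.** In Proposition 7.2, the condition number $\kappa_t=\mathbb E[1/\max_y\pi_t(y\mid x)]$ of Fu et al. (2026) tends to one, and their failure probability tends to zero. Both measures report success while accuracy falls to chance.

## 8. Conclusion

In the settings above, self-rewarding removes the influence of the initial model together with its knowledge of the task. The effect holds across smooth architectures and standard intrinsic rewards, and large batches do not prevent it. Lasting accuracy requires something these theorems exclude, such as a task aligned with non-Gaussian structure in the prompts, a judge with its own fixed representation, or early stopping.

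## References

- Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. Preprint.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Chen, Y., Wei, C., Kumar, A., Ma, T. (2020). Self-training avoids using spurious features under domain shift. arXiv:2006.10032.
- Daneshmand, H., Kohler, J., Lucchi, A., Hofmann, T. (2018). Escaping saddles with stochastic gradients. arXiv:1803.05999.
- Diaconis, P., Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Ding, P. (2026). Collective dynamics of self-reinforcement: How cross-task coupling drives policy collapse in unsupervised RLVR. arXiv:2610.37553.
- Frei, S., Zou, D., Chen, Z., Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS*.
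- Fu, S., Wang, Y., Hu, S., Wang, P., Tao, D. (2026). Why self-rewarding works: Theoretical guarantees for iterative alignment of language models. arXiv:2601.22513.
- Gromov, M., Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
- He, B., et al. (2026). How far can unsupervised RLVR scale LLM training? arXiv:2603.08660.
- Hoang, T.-H., Vo, D. M., Do, M. N. (2024). Persistent test-time adaptation in recurring testing scenarios. arXiv:2311.18193.
- Huang, A., et al. (2025). Self-improvement in language models: The sharpening mechanism. *ICLR*.
- Jin, C., Netrapalli, P., Ge, R., Kakade, S., Jordan, M. (2021). On nonconvex optimization for machine learning. arXiv:1902.04811.
- Li, J., Liu, A. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*
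- Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
- Shafayat, S., Tajwar, F., Salakhutdinov, R., Schneider, J., Zanette, A. (2025). Can large reasoning models self-train? arXiv:2505.21444.
- Wei, C., Shen, K., Chen, Y., Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
- Wu, M., Yang, A. Y., Sun, Q. (2026). Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.
- Ye, Y., Zhang, L., Chen, Y., Shi, X., Fu, B. (2026). Don't peek at the answer: Outcome-masked group relative policy optimization for label-free RLVR. arXiv:2608.03119.
- Yuan, W., et al. (2024). Self-rewarding language models. *ICML*.

# Appendix

**Overview.** Appendix A credits the techniques we use, and Appendix B states limitations. Appendices C–F contain the proofs.

## A. Additional Related Work

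**Saddle escape.** Coupling two trajectories and charging their movement to descent follows Jin et al. (2021), who inject isotropic noise. Daneshmand et al. (2018) instead assume that gradient noise is correlated with negative curvature. Here the required correlation is derived from the first layer.

**Random projections.** Under mild conditions, most projections of a high-dimensional vector are nearly Gaussian (Diaconis and Freedman, 1984; Reeves, 2017). We need a joint statement that also covers projections chosen after the random one. Lemma E.1 uses the PAC-Bayesian method for random tensors, as in Aden-Ali (2025). The polynomials in Appendix E.1 are used for Poincaré distributions by Li and Liu (2022).

## B. Limitation

Theorems 5.1, 5.2 and 6.3 concern time averages of update (1). They require fresh prompts, an undecayed first-layer bias and $\lambda>0$. Their constants deteriorate as $\lambda\to0$, and the bounds need $n\gg d^2$. They therefore do not predict collapse times for deployed models.

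Section 6 is asymptotic and fixes the width. Theorem 6.4 does not assert that a general judge converges. A penalty anchored at the initial model is not covered.

## C. Proof of Proposition 3.3: Intrinsic Rewards

*Likelihood.* Put $D_\theta=\log\frac{\pi_\theta(y_1\mid x)}{\pi_\theta(y_2\mid x)}$. The DPO loss of one pair is $(\beta(D_\theta-D_{\theta_t})-D_{\theta_t})^2$. Its gradient at $\theta_t$ is $4\beta\widehat G$, with $A_1=-A_2=D_{\theta_t}/2$.

The expectation in Assumption 3.2 equals $-\mathbb E[\log q\,\nabla\log q]$, the gradient of the entropy of $q$. The required bounds follow from Assumption 3.1 and the boundedness of $t\log t$ and $t\log^2t$ on $(0,1]$.

*Agreement.* Let $A_1=A_2$ indicate equal answers. Then $\ell$ is the probability that the two answers differ.

*Majority vote.* Let $N(\mathbf y)$ be the largest number of responses sharing an answer. Response $j$ has the unique most frequent answer exactly when deleting it lowers $N$. Its reward is therefore $r_j=N(\mathbf y)-N(\mathbf y_{-j})$.

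Either all rewards vanish, or their standard deviation is a function of $N$. So each stated advantage has the form $A_j=f(N)(r_j-\alpha\bar r)$, where $\bar r$ is the group mean and $\alpha\in\{0,1\}$. With $\Phi(N)=\sum_{i=1}^Nf(i)$,

$$f(N)r_j=\Phi(N(\mathbf y))-\Phi(N(\mathbf y_{-j})).$$

The last term is independent of $y_j$, and $\nabla\log q(y_j\mid\omega)$ has mean zero. Hence $\ell=\text{const}-\mathbb E[\Phi(N)-\alpha f(N)\bar r]$.

In the last two cases $\ell$ is a polynomial in the probabilities $q(y\mid\omega)$, so its derivatives are bounded. ∎

## D. Proofs of Theorems 5.1 and 5.2: Finite-Sample Collapse

Define the linear map $J_x\theta=(b+Wx,\vartheta)$. We have $\|J_x\|_{\rm op}\le1+|x|$. Minkowski's inequality gives $\|J_xe\|_{L^4}\le(1+\sigma)|e|$ and $\mathbb E|x|^4\le\sigma^4d^2$. Thus $\nabla^2F$ is bounded by $L$ and is $L$-Lipschitz in operator norm. Also,

$$\|\langle e,G_\theta\rangle\|_{L^2}\le C|e|,\qquad\mathbb E[|\widehat G|^2\mid x]\le C(1+|x|)^2.$$

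Update (1) reads $\theta_{t+1}=\theta_t-\eta(\nabla F(\theta_t)+\zeta_t)$. Given the past, $\zeta_t$ is centered and has second moment at most $Cd/n$.

Put $\gamma=\lambda/(2k\sigma^2)$.

### D.1. Two Preliminary Estimates

**Lemma D.1.** If $|\theta-\theta'|\le2$, the sample gradients at $\theta$ and $\theta'$ can be coupled so that $\mathbb E|\widehat G-\widehat G'|^2\le Cd|\theta-\theta'|$.

*Proof.* Use the same prompt and put $\rho=|J_x(\theta-\theta')|$. The laws $P,P'$ of the response tuples satisfy $|\log P-\log P'|\le mM\rho$. Hence $(P-P')_+\le mM\rho P$, and symmetrically.

Couple the tuples maximally. Given $x$, disagreement contributes at most $C\rho(1+|x|)^2$ to the second moment. By the Lipschitz assumptions, agreement contributes at most $C\rho^2(1+|x|)^2$. Average over $x$ using Cauchy–Schwarz. ∎

**Lemma D.2.** There are constants $\nu,c_0\in(0,1)$ with the following property. Let $\mathcal H$ be symmetric with $\|\mathcal H\|_{\rm op}\le L$, and let $a\ne0$ satisfy $\langle a,\mathcal Ha\rangle\le-\gamma|a|^2$. Let $h>0$ and $1\le t\le\tau$. If

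$$|\Delta_1+\eta h\mathcal Ha|\le2\nu\eta h|a|,\qquad|\Delta_{i+1}-(I-\eta\mathcal H)\Delta_i|\le\frac{c_0}\tau|\Delta_i|\quad(1\le i<t),\tag{3}$$

then $|\Delta_t|\ge c_0h|a|(1+\eta\gamma/8)^t$.

*Proof.* The matrix $Q=I-\eta\mathcal H$ has spectrum in $[1/2,3/2]$. Let $\Lambda(v)=|Qv|/|v|$. Since $|Qv|^2\le|v||Q^2v|$, we have $\Lambda(Qv)\ge\Lambda(v)$.

Put $w=-\eta\mathcal Ha$, so that $\eta\gamma|a|\le|w|\le|a|$. The component of $a$ on eigenvalues at most $-\gamma/2$ has squared norm at least $\gamma|a|^2/(2L)$. Therefore

$$\Lambda(Q^jw)^j\ge\frac{|Q^jw|}{|w|}\ge\frac{\eta\gamma}2\sqrt{\frac\gamma{2L}}\,\Big(1+\frac{\eta\gamma}2\Big)^j.$$

Fix a constant $j_0$ for which this gives $\Lambda(Q^{j_0}w)\ge1+\eta\gamma/3$.

On the unit sphere, $v\mapsto Qv/|Qv|$ is 6-Lipschitz and $\Lambda$ is $3/2$-Lipschitz. The direction of $\Delta_1$ is within $4\nu/\gamma$ of that of $w$. Each later error in (3) changes the direction by at most $4c_0/\tau$.

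Compare with $Q^{j_0}w$ at step $j_0+1$, and use $\Lambda(Qv)\ge\Lambda(v)$ afterwards. For $j_0<i\le t$ this gives

$$\Lambda(\Delta_i)\ge1+\eta\gamma/3-6^{j_0+1}(\nu/\gamma+c_0)-6c_0.$$

Choose $\nu,c_0$ so small that the right side is at least $1+\eta\gamma/4$. Then $|\Delta_1|\ge\eta\gamma h|a|/2$. Each of the first $j_0$ steps multiplies the norm by at least $1/4$, and each later step by at least $1+\eta\gamma/8$. Decreasing $c_0$ finishes the proof. ∎

### D.2. Escape Without Injected Noise

Let $\delta^2=C_1d(\log n)^3/\sqrt n$, where $C_1\ge1$ is chosen below. We may assume $\delta\le1$. Otherwise $\mathcal E\ge1/C_1$ and both theorems are trivial.

Call $\theta$ *excitable* if there are $u\in\mathbb R^d$ and a parameter direction $a$ such that, with $\mathcal H=\nabla^2F(\theta)$,

$$\mathbb E\langle u,x\rangle^4\le1,\quad|a|\ge\delta,\quad\langle a,\mathcal Ha\rangle\le-\gamma|a|^2,\quad\big|\mathbb E[\langle u,x\rangle G_\theta]-\mathcal Ha\big|\le\nu|a|.$$

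**Lemma D.3.** For suitable constants $C_0,C_1$, put $\tau=\lceil C_0\log n\rceil$ and $r=c_0/\tau$. A run started at an excitable point leaves the ball of radius $r$ around it within $\tau$ rounds with probability at least $1/4$.

*Proof.* Put $h=1/(20\sqrt n)$. Since $\delta\ge n^{-1/4}$, we can choose $C_0$, independently of $C_1$, so that $c_0h\delta(1+\eta\gamma/8)^\tau>2$.

*Step 1: A nearby law.* Let $\xi=\langle u,x\rangle$, and let $\phi$ be the centered version of $\xi\mathbf 1\{|\xi|\le\sqrt n\}$. Then $\mathbb E\phi^2\le1$, $|\phi|\le2\sqrt n$ and $\|\phi-\xi\|_{L^2}\le n^{-1/2}$.

Start a second run $\theta'_t$ at the same point. Draw its first batch of prompts from $(1+h\phi)\mu$ and all later batches from $\mu$. The $\chi^2$-divergence between the laws of the two runs is at most $(1+h^2)^n-1\le e^{1/400}-1$. Their total variation distance is therefore below $0.03$. Write $\Delta_t=\theta'_t-\theta_t$.

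*Step 2: The first round.* Couple each pair of prompts maximally and independently. Use the same responses when the prompts agree. For one pair,

$$\mathbb E[\widehat G'-\widehat G]=h\,\mathbb E[\phi G_\theta],\qquad\mathbb E|\widehat G'-\widehat G|^2\le2h\,\mathbb E\big[|\phi||\widehat G|^2\big]\le Chd.$$

Thus $-\Delta_1/(\eta h)$ has mean within $\nu|a|+Cn^{-1/2}$ of $\mathcal Ha$. Its variance is at most $Cd/(nh)\le C\delta^2/C_1$. For large $C_1$, the first condition in (3) holds with probability at least $0.9$.

*Step 3: Later rounds.* While both runs are in the ball, couple the samples independently by Lemma D.1. Suppose (3) has held up to time $t$ and neither run has left. Lemma D.2 gives $|\Delta_t|\ge c_0h\delta$. Moreover,

$$|\Delta_{t+1}-(I-\eta\mathcal H)\Delta_t|\le\eta Lr|\Delta_t|+\eta|\zeta'_t-\zeta_t|.$$

The first term is at most $r|\Delta_t|/2$. The second has conditional second moment at most $Cd|\Delta_t|/n$. By Chebyshev's inequality, the next condition in (3) fails with probability at most

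$$\frac{Cd}{nr^2|\Delta_t|}\le\frac{Cd\tau^2}{\sqrt n\,\delta}.$$

Since $\delta\ge\delta^2$, the sum over $\tau$ rounds is at most $C/C_1$, which is at most $0.1$ for large $C_1$.

*Step 4: Separation.* If (3) never fails and neither run leaves, then $|\Delta_\tau|>2\ge2r$, a contradiction. So at least one run leaves with probability at least $0.8$. The two exit probabilities differ by at most $0.03$, so each exceeds $1/4$. ∎

**Lemma D.4.** For every $\theta_0$ and $T$,

$$\frac1T\sum_{t<T}\Big(\mathbb E|\nabla F(\theta_t)|^2+\mathbb P(\theta_t\text{ is excitable})\Big)\le C\mathcal E.$$

*Proof.* Smoothness gives $\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac\eta2\mathbb E|\nabla F(\theta_t)|^2+Cd/n$. Since $F\ge0$, for every $T'$,

$$\sum_{t<T'}\mathbb E\big(|\nabla F(\theta_t)|^2+|\theta_{t+1}-\theta_t|^2\big)\le C\big(F(\theta_0)+T'd/n\big).\tag{4}$$

This bounds the gradient term. Lemma D.3, the Markov property and Cauchy–Schwarz give

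$$\frac{r^2}{4\tau}\,\mathbb P(\theta_t\text{ is excitable})\le\sum_{i<\tau}\mathbb E|\theta_{t+i+1}-\theta_{t+i}|^2.$$

Sum over $t<T$. Each increment appears at most $\tau$ times. By (4) with $T'=T+\tau$, the average probability is at most $C\tau^4(F(\theta_0)/T+\tau d/n)\le C\mathcal E$. ∎

### D.3. Informative Points Are Excitable

For $v\in\mathbb R^k$, write $\bar v=(v,0,0)$. Differentiate $G_\theta(x)=J_x^\top\nabla\ell(J_x\theta)$ along a prompt direction $w$.

The derivative of the argument $J_x\theta$ is $(Ww,0)=J_x\overline{Ww}$. This contributes $\mathcal H\overline{Ww}$ in expectation, because the bias is not penalized. Differentiating $J_x^\top$ contributes the projection of $(\nabla_bF)w^\top$ onto $\mathcal W$. Hence

$$\big|\mathbb E\,\partial_wG_\theta-\mathcal H\overline{Ww}\big|\le|\nabla_bF|\,|w|.\tag{5}$$

**Lemma D.5.** Suppose $\theta$ is not excitable.

1. If $\mu$ is Gaussian, then $|W|\le C(|\nabla F|+\delta)$.
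2. If $\mathcal W=\mathbb R^{k\times d}$ and $|\nabla F|\le1$, then $|W|\le R$, and $|Wu|\le C(|\nabla F|+\varepsilon(u)+\delta)$ for all $|u|\le2$.

*Proof.* (1) Suppose $|W|>C'(|\nabla F|+\delta)$ for a large constant $C'$. By (2), $\operatorname{tr}(HW\Sigma W^\top)\le-\lambda|W|^2/2$.

Write $W\Sigma W^\top=\sum_{i=1}^kv_iv_i^\top$ with orthogonal $v_i$. One of these vectors, $v$, satisfies $\langle v,Hv\rangle\le-\lambda|W|^2/(2k)$. Since $\|H\|_{\rm op}\le M$ and $|v|\le\sigma|W|$, we get

$$|v|\ge c|W|,\qquad\langle v,Hv\rangle\le-\gamma|v|^2.$$

Put $u=W^\top v/|v|^2$. Then $W\Sigma u=v$, $\langle u,x\rangle\sim N(0,1)$ and $|\Sigma u|\le\sigma$. Gaussian integration by parts gives $\mathbb E[\langle u,x\rangle G_\theta]=\mathbb E\,\partial_{\Sigma u}G_\theta$. By (5), this is within $\sigma|\nabla F|$ of $\mathcal H\bar v$. For large $C'$, the pair $(u/2,\bar v/2)$ shows that $\theta$ is excitable, a contradiction.

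(2) We have $\nabla_WF=\mathbb E[\nabla_z\ell\,x^\top]+\lambda W$, and the first term has norm at most $M\sigma$. Thus $|W|\le R$.

Put $v=Wu$ and suppose $|v|>C'(|\nabla F|+\varepsilon(u)+\delta)$. Let $s$ attain the minimum in Definition 4.3. The bias component of that definition gives

$$|sHv+\lambda v|\le2|\nabla F|+\varepsilon(u)\le\lambda|v|/2.$$

Hence $s\langle v,Hv\rangle\le-\lambda|v|^2/2$. It follows that $s\ge\lambda/(2M)$ and $\langle v,Hv\rangle\le-\gamma|v|^2$. By (5),

$$\big|\mathbb E[\langle u,x\rangle G_\theta]-s\mathcal H\bar v\big|\le\varepsilon(u)+2\sigma^2|\nabla F|.$$

For large $C'$, the pair $\big(u/(2\sigma),\,s\bar v/(2\sigma)\big)$ shows that $\theta$ is excitable, a contradiction. ∎

### D.4. Conclusion of the Proofs

Since $\delta^2\le C\mathcal E$, Lemmas D.4 and D.5(2) prove Theorem 5.2. A round with $|\nabla F|>1$ contributes at most $1\le|\nabla F|^2$.

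For Theorem 5.1, use $I(\theta)\le\log|\mathcal Y|$ at excitable points. Elsewhere, use Lemma D.5(1) and

$$I(\theta)\le\mathbb E\operatorname{KL}\big(q(\cdot\mid b+Wx,\vartheta)\,\|\,q(\cdot\mid b,\vartheta)\big)\le\tfrac M2\sigma^2|W|^2.$$

The last inequality follows by expanding $\log q$ at $b+Wx$, where the linear term has mean zero. Lemma D.4 completes the proof. ∎

## E. Proofs for Section 6: Weakly Dependent Prompts

### E.1. Proof of Proposition 6.2

(1) Suppose $\operatorname{Var}f\le P\,\mathbb E|\nabla f|^2$ for all smooth $f$. Then centered 1-Lipschitz functions have exponential tails at scale $\sqrt P$ (Gromov and Milman, 1983). This gives the first condition.

Define symmetric tensor-valued polynomials $\mathsf A_j$ by

$$\frac{e^{\langle w,x\rangle}}{\mathbb Ee^{\langle w,x\rangle}}=\sum_{j\ge0}\frac{\langle\mathsf A_j(x),w^{\otimes j}\rangle}{j!}.$$

For a symmetric tensor $B$ of order $j\ge1$, put $f_B=\langle\mathsf A_j,B\rangle$. Comparing coefficients gives

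$$\mathbb Ef_B=0,\qquad\partial_if_B=jf_{B(e_i,\cdot)},\qquad\mathbb E[\langle u,x\rangle f_B]=\langle\mathsf K_{j+1},u\otimes B\rangle.$$

Induction with the Poincaré inequality yields $\|f_B\|_{L^2}\le j!P^{j/2}|B|$. By Cauchy–Schwarz, we may take $K_{j+1}=j!P^{(j+1)/2}$.

(2) For such a chain, a centered sum $\sum_if_i(X_i)$ is sub-Gaussian with variance proxy $O(\sum_i\|f_i\|_\infty^2)$ (Paulin, 2015). This gives the first condition.

Consider $j$ coordinates whose sorted positions have largest gap $g\ge1$. Making the two sides of that gap independent changes each joint moment by $O(e^{-cg})$ and makes the cumulant zero. So the cumulant is $O(e^{-cg})$, with constants depending on $j$ and the chain.

With one index fixed, there are $O((g+1)^{j-1})$ tuples with largest gap $g$. Hence the $d\times d^{j-1}$ matrix of $\mathsf K_j$ has bounded absolute row sums. By symmetry it also has bounded absolute column sums. Schur's test bounds its operator norm. ∎

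### E.2. Random Directions Satisfy Stein's Identity Uniformly

Write $N_j(u)=\sup_{|w_1|,\dots,|w_j|\le1}|\mathsf K_{j+1}(u,w_1,\dots,w_j)|$.

**Lemma E.1.** If $v\sim N(0,I/d)$, $\Pi$ is an orthogonal projection and $j\ge2$, then $\mathbb EN_j(\Pi v)\le C_jK_{j+1}d^{-1/4}$, where $C_j$ depends only on $j$.

*Proof.* Rescale the tensor so that $K_{j+1}=1$. Put $g=\sqrt d\,v$ and $f(w)=\Pi\,\mathsf K_{j+1}(\cdot,w_1,\dots,w_j)$. Let $P_w=N(w,tI)$ on $(\mathbb R^d)^j$, with $t=d^{-1/2}$. By multilinearity, $\int f\,dP_w=f(w)$.

Expand $\int|f|^2dP_w$ according to which slots receive noise. The cross terms vanish. If some slot retains its vector $w_i$, the term is at most one by Assumption 6.1. The remaining term is at most $t^j|\mathsf K_{j+1}|^2\le t^jd\le1$. Thus $\int|f|^2dP_w\le2^j$.

For $\alpha>0$, the variable $Z=\int\exp(\alpha\langle g,f\rangle-\alpha^2|f|^2/2)\,dP_0$ has mean one. Also $\operatorname{KL}(P_w\|P_0)\le j/(2t)$. The Gibbs variational inequality gives, for all admissible $w$ at once,

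$$\alpha\langle g,f(w)\rangle\le\alpha^22^{j-1}+\frac j{2t}+\log Z.$$

Take the supremum, use $\mathbb E\log Z\le0$, and set $\alpha=d^{1/4}$. Dividing by $\alpha\sqrt d$ gives the claim. ∎

**Lemma E.2.** Let $u=u_d$ be bounded, with $N_j(u)\to0$ for every $j\ge2$. Let $B=B_d$ be bounded matrices with a fixed number of rows.

1. Every subsequential limit $(\xi,Z)$ in law of $(\langle u,x\rangle,Bx)$ satisfies $\mathbb E[\xi e^{i\langle t,Z\rangle}]=i\langle t,\mathbb E\xi Z\rangle\,\mathbb Ee^{i\langle t,Z\rangle}$ for all real vectors $t$.
2. If $f=f_d$ and its first two derivatives are bounded by $C(1+|z|)$, then
$$\mathbb E[\langle u,x\rangle f(Bx)]-\mathbb E\langle B\Sigma u,\nabla f(Bx)\rangle\to0.$$

*Proof.* Uniform exponential tails give tightness and convergence of all moments along a weakly convergent subsequence. Put $a=\mathbb E\xi Z=\lim B\Sigma u$.

Every joint cumulant of $\xi$ with two or more coordinates of $Z$ vanishes. The series of the cumulant generating function therefore gives

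$$\mathbb E[\xi e^{\langle t,Z\rangle}]=\langle t,a\rangle\,\mathbb Ee^{\langle t,Z\rangle}$$

near $t=0$. Both sides are holomorphic where $|\operatorname{Re}t|$ is small. The identity extends to imaginary $t$, which proves (1).

Fourier inversion gives $\mathbb E[\xi f(Z)]=\mathbb E\langle a,\nabla f(Z)\rangle$ for smooth, compactly supported $f$. Cutoff and mollification extend this to $C^1$ functions for which $f$ and $\nabla f$ grow at most linearly.

If (2) failed along a subsequence, Arzelà–Ascoli would give a further subsequence along which the laws converge and $f_d$ converges locally in $C^1$. By uniform integrability, the difference in (2) would tend to zero there, a contradiction. ∎

### E.3. Proof of Theorem 6.3

*Step 1: Fixing the tasks.* For each $N\ge1$, split $[0,\sigma^2]$ into $N$ equal intervals. Let $s_i$ be their midpoints and $\Pi_i$ the corresponding spectral projections of $\Sigma$. For a row $v$ of $V$, put $u_i=\Pi_iv$. Then

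$$|\Sigma u_i-s_iu_i|\le\sigma^2|u_i|/N,\qquad\sum_i|u_i|\le\sqrt N|v|.\tag{6}$$

Place all the matrices $V$ on one probability space. Apply Lemma E.1, Chebyshev's inequality and a diagonal argument. Every sequence of dimensions then has a subsequence along which, almost surely:

- $VV^\top\to I$ and $V\Sigma V^\top\to\bar sI$ for some $\bar s>0$;
- $N_j(u_i)\to0$ and $|u_i|^2-\operatorname{tr}\Pi_i/d\to0$, for every row, every $N$ and $i$, and every $j\ge2$.

It suffices to prove the theorem along such a subsequence. Fix a realization with these properties.

*Step 2: Uncorrelated representations give no gain.* We claim that, for any sequence of parameters,

$$|W|\le R\ \text{ and }\ W\Sigma V^\top\to0\quad\Longrightarrow\quad\operatorname{Gain}_V(\theta)\to0.\tag{7}$$

Given any subsequence, pass to a further one along which $(Vx,Wx)$ converges in law to $(\Xi,Z)$. Let $\varphi(t,t')$ be the characteristic function of the limit. Apply Lemma E.2(1) to each row of $V$, which is the case $N=1$, with $B$ formed by stacking $V$ and $W$. This gives $\partial_{t_l}\varphi=-\bar st_l\varphi$ for $l\le p$. Hence $\Xi\sim N(0,\bar sI)$, independently of $Z$.

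The functions $z\mapsto q(y\mid b+z,\vartheta)$ are uniformly bounded and Lipschitz. Along a further subsequence they converge locally uniformly to probabilities $q_\infty(y\mid z)$. Since $\Xi$ has a density, the expected score converges to

$$\sum_y\mathbb Eq_\infty(y\mid Z)\,\mathbb EU(y,\Xi)\le\max_y\mathbb EU(y,\Xi)=\lim\max_y\mathbb EU(y,Vx).$$

This proves (7).

*Step 3: Most rounds are uncorrelated.* The hypotheses give $\delta\to0$ and $\bar{\mathcal E}:=\mathbb E\,\mathcal E\to0$, where the expectation is over $V$ and $\theta_0$. Call $\theta$ *settled* if it is not excitable and $|\nabla F(\theta)|^2\le\bar{\mathcal E}^{1/2}$. By Lemma D.4 and Markov's inequality, the expected fraction of unsettled rounds tends to zero.

For a unit parameter direction $e=(e_b,e_W,e_\vartheta)$,

$$\langle e,G_\theta(x)\rangle=\big\langle\nabla\ell(b+Wx,\vartheta),\,(e_b+e_Wx,e_\vartheta)\big\rangle.$$

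This is a function of $(Wx,e_Wx)$ of the type in Lemma E.2(2). That lemma applies to every sequence of choices of $e$ and $\theta$ with $|W|\le R$. Therefore

$$\sup_{\theta:\,|W|\le R}\big|\mathbb E[\langle u_i,x\rangle G_\theta-\partial_{\Sigma u_i}G_\theta]\big|\to0.$$

On this set, (5) gives $|\mathbb E\,\partial_wG_\theta|\le(LR+M)|w|$. Together with (6), this shows that $\varepsilon(u_i)\le C|u_i|/N+o(1)$.

For any sequence of settled points, Lemma D.5(2) now gives $|W|\le R$ and $|Wu_i|\le C|u_i|/N+o(1)$. Summing with (6),

$$|W\Sigma v|\le CN^{-1/2}+o(1).$$

As $N$ is arbitrary, $W\Sigma V^\top\to0$. By (7), the gain tends to zero uniformly over settled points. The gain is at most one, so dominated convergence over $V$ completes the proof. ∎

### E.4. Proof of Theorem 6.4

Fix a realization as in Step 1. For large $d$, the equilibrium condition gives $|W|\le R$. Given any subsequence, pass to a further one along which the mean Jacobian $\mathbb E\nabla\psi(Wx)$ converges to a $k\times k$ matrix $D$.

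Multiply the equilibrium condition by $u_i$ and apply Lemma E.2(2) to each coordinate of $\psi$. With (6), this gives

$$|(\lambda I+s_iD)Wu_i|\le C|u_i|/N+o(1).$$

The polynomial $s\mapsto\det(\lambda I+sD)$ is nonzero at $0$, so it has at most $k$ roots. Fix $\rho>0$.

For $s_i$ at distance at least $\rho$ from the roots, $(\lambda I+s_iD)^{-1}$ is bounded by a constant independent of $N$. By (6), these intervals contribute at most $C_\rho N^{-1/2}+o(1)$ to $|W\Sigma v|$.

The other intervals contribute at most $R\sigma^2\sqrt{m_{\rho,N}}+o(1)$. Here $m_{\rho,N}$ is the limiting spectral mass within distance $\rho+\sigma^2/N$ of the roots.

Let $N\to\infty$ and then $\rho\to0$. The limiting law has no atoms, so $W\Sigma v\to0$. Now (7) and dominated convergence finish the proof. ∎

## F. Proofs for Section 7: Linear Softmax Models

**Proof of Proposition 7.1.** Put $a=\lambda^{-1/3}$ and $z_0=a\langle v,x\rangle$. With the frozen reward, the update is stochastic gradient descent on

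$$F^{\rm fr}(\theta)=\mathbb E\big[|z_0|\,\pi_\theta(-\operatorname{sign}z_0\mid x)\big]+\tfrac\lambda2|w|^2.$$

Its smoothness constant depends only on $\lambda$, and the batch noise has second moment at most $Cd/n$. For small $\eta$, the descent inequality gives $\mathbb EF^{\rm fr}(\theta_t)\le F^{\rm fr}(\theta_0)+Ctd/n$.

The density of $z_0$ is at most $0.4/a$. Hence

$$F^{\rm fr}(\theta_0)\le\mathbb E|z_0|e^{-|z_0|}+\frac1{2a}\le\frac{1.3}a.$$

The error at $\theta$ is at most $\mathbb P(|z_0|\le1)+F^{\rm fr}(\theta)$. Its expectation at any time $t\le T$ is therefore at most $2.1/a+C/d$. This proves (1).

Every policy with $w=0$ has error $1/2$, and $S$ is $1/4$-Lipschitz. So the error at $\theta$ is within $1\wedge|w|$ of $1/2$. All Stein defects vanish here, and $\mathcal E\to0$. Theorem 5.2 proves (2). ∎

**Proof of Proposition 7.2.** The binary entropy satisfies $-\ell'(z)=zS'(z)$. Put $\rho=\sqrt s\,|w|$ and

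$$\Psi(b)=\mathbb E[(b+\rho Z)S'(b+\rho Z)],\qquad Z\sim N(0,1).$$

Integration by parts shows that the flow is $\dot b=\Psi(b)$ and $\dot w=s\Psi'(b)w$.

Let $Z_3\sim N(0,I_3)$, and let $\varphi_\rho$ be the $N(0,\rho^2)$ density. For $b>0$, the variable $|be_1+\rho Z_3|$ has density $\frac zb[\varphi_\rho(z-b)-\varphi_\rho(z+b)]$ on $z>0$. Since $S'$ is even,

$$\Psi(b)/b=\mathbb ES'(|be_1+\rho Z_3|)>0.$$

Convolving a radially decreasing function with an isotropic Gaussian gives a radially nonincreasing function (Anderson, 1955). Hence $\Psi'(b)\le\Psi(b)/b$. It follows that $b_t$ increases and

$$|w_t|\le|w_0|(b_t/b_0)^s.$$

If $b_t$ stayed bounded, the trajectory would remain in a compact set on which $\Psi$ is bounded away from zero, a contradiction. So $b_t\to\infty$ and $|w_t|/b_t\to0$. Thus $\pi_t(+1\mid x)\to1$ for every $x$, and accuracy tends to $1/2$. Bounded convergence also gives Remark 7.3.

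If $b_0=0$, then $b_t=0$ for all $t$, and $\Psi'(0)=\mathbb E[Z^2S'(\rho Z)]>0$. The same compactness argument shows that $w_t$ grows without bound along $v$, so accuracy tends to one. Choose a time at which it exceeds $1-\epsilon$. By continuous dependence on the initial condition, it also exceeds $1-\epsilon$ at that time for all small $b_0>0$. ∎
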